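\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cV}{\mathcal V}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\Efact}{\mathcal E_{\mathrm{fact}}}
\newcommand{\palg}{p_{\mathrm{alg}}}
\newcommand{\ou}{\omega_{\mathrm u}}
\newcommand{\Unif}{\mathrm{Unif}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\TC}{TC}
\DeclareMathOperator{\per}{per}
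\DeclareMathOperator{\arctanh}{arctanh}

\title{Sharp Sample Complexity for Masked Diffusion Models\\ under Conditional Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A masked diffusion model must learn the law of a token given an arbitrary set of other tokens. For conditionally mixing sources with correlation length $\tau$ on $k$ symbols, \citet{sheriff} proved that excess risk $\eps$ is reachable from $\eps^{-2-2\tau\log(k+1)-o(1)}$ sequences, with a separate denoiser for each decoding schedule, and that about $\eps^{-1-(\tau/6)\log k}$ tokens are necessary. We determine the exponent. Under worst-case conditional mixing the sample complexity is $\Theta(\eps^{-1-(\tau/2)\log k})$ tokens, with no logarithmic gap. Under averaged conditional mixing it is $\tilde\Theta(\eps^{-1-\tau\log k})$ tokens, where the lower bound requires $k\ge3$ and $\tau\log k>1$. One explicit denoiser attains these rates and is accurate at all masks at once, at the cost of a factor $\log(1/\eps)$ in the risk. Under worst-case mixing that factor is necessary, and the guarantee extends to every adaptive decoder, including decoders driven by the learned model's own confidence. Dilated decoding with this denoiser is then sample-optimal up to a constant among all generative models, and its step count has the optimal leading constant among deterministic unmasking strategies.
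\end{abstract}

\section{Introduction}

Masked diffusion models \citep{austin,sahoo} generate a sequence by repeatedly asking a denoiser for the laws of masked tokens and filling in several of them at once. Their error has a statistical part, due to learning the denoiser, and a factorization part, due to filling tokens independently. \citet{sheriff} bounded both parts for stationary sources in which the influence of distant tokens decays exponentially, either on average (conditional mixing, CM) or in the worst case (strong CM). That analysis leaves three gaps. The exponents of its upper and lower sample bounds differ by a factor that exceeds $12$ for large $\tau$. Its upper bound counts sequences, so longer sequences do not help. Finally, its denoiser is trained for one decoding strategy, chosen before the data are seen, which excludes decoding by the learned model's confidence.

We address all three. Write $\alpha=\tau\log k$, and let the sample consist of $n$ sequences of length $N$.
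\begin{itemize}
\item \emph{Training}: per-token excess $O(\eps)$ is attained from $\tilde O(\eps^{-1-\alpha})$ tokens under CM and from $O(\eps^{-1-\alpha/2})$ tokens under strong CM. No lower bound on probabilities is assumed (Theorem~\ref{thm:upper}).
\item \emph{Uniformity}: the same denoiser, on the same event, has excess $O(\eps\log(1/\eps))$ at every mask. Under strong CM it does so along every adaptive strategy, even one that depends on the sample.
\item \emph{Optimality}: both exponents are attained by explicit hard families (Theorem~\ref{thm:lower} and Table~\ref{tab:rates}). In particular, averaged mixing is polynomially more expensive than worst-case mixing.
\item \emph{End-to-end}: under strong CM, total KL error $\bar\eps$ takes $\Theta(N^{\alpha/2}\bar\eps^{-1-\alpha/2})$ sequences and $(\frac\tau2+o(1))\log(N/\bar\eps)$ steps of a deterministic strategy (Corollary~\ref{cor:e2e} and Proposition~\ref{prop:steps}).
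\end{itemize}
The main text sketches the arguments, and Appendix~\ref{app} gives them in full.

\begin{table}[h]
\centering
\caption{Exponent of $1/\eps$ in the sample complexity, with $\alpha=\tau\log k$. The earlier upper bound counts sequences; the other entries count tokens. ($^*$For $k\ge3$ and $\alpha>1$.)}
\label{tab:rates}
\begin{tabular}{@{}lcccc@{}}
\toprule
&\multicolumn{2}{c}{\citet{sheriff}}&\multicolumn{2}{c}{This paper}\\
&upper&lower&upper&lower\\
\midrule
CM&$2+2\tau\log(k+1)$&$1+\alpha/6$&$1+\alpha$&$(1+\alpha)^*$\\
Strong CM&$2+2\tau\log(k+1)$&$1+\alpha/6$&$1+\alpha/2$&$1+\alpha/2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}

\paragraph{Learning masked conditionals.} Our starting point is \citet{sheriff}, from which we take the two mixing assumptions, window truncation and the analysis of dilated decoding. Our hard family for strong CM refines the one in that paper. Other recent statistical results concern different structure: sparsity \citep{blunda} and mixtures of hidden Markov trees \citep{wucai}. \citet{kim} address the mismatch between training and inference masks by changing the training masks.

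\paragraph{One-sided prediction.} Approximation by Markov chains of growing order is classical \citep{talata,sharan}, and \citet{han} give minimax prediction rates for Markov chains. The closest result is that of \citet{whs}. For binary sources whose next-symbol probabilities have \emph{ratios} within $1\pm2^{-cj}$ on pasts that share $j$ symbols, they find redundancy $N^{1/(2c+1)}$ up to logarithms. With $c=1/\alpha$ this corresponds to our exponent $1+\alpha/2$. Strong CM controls only total variation, so the quadratic bias needs a different argument (Lemma~\ref{lem:info}). Their work does not treat masks, adaptive orders or averaged mixing.

\paragraph{Parallel decoding.} We use the error decomposition of \citet{benhamu} and \citet{lavenant}. Dilated schedules were proposed by \citet{luxembourg}. \citet{wen} prove step lower bounds for deterministic adaptive rules by finding dependent pairs that must share a step, and show that a mixing binary chain needs $\log_2\log_2N+O(1)$ steps. Proposition~\ref{prop:steps} applies that method to a harder source.

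\paragraph{Tools.} We use Assouad's method \citep{yu97}, independent blocks \citep{yu94}, and Dobrushin's coupling with exponential weights \citep{dobrushin,follmer}. Paying for adaptivity with maximal leakage \citep{issa} is an idea from adaptive data analysis \citep{esposito}. Our hard family for CM uses synchronization patterns in the style of \citet{levenshtein}, together with an expansion over disjoint intervals of the kind familiar from hard-core processes \citep{holroyd}.

\section{Masked prediction and conditional mixing}

The vocabulary is $\cV=\{0,\dots,k-1\}$ with $k\ge2$. The source $\pi$ is the law of $N$ consecutive tokens of a stationary process, and the learner sees $n$ independent draws from it. We write $\pi_W$ for the marginal on $W\subseteq[N]$ and $\pi_{i|z}$ for the law of $x_i$ given $x_z$, viewed as a function of $x_z$. Let $\cB(i,d)=\{j:|j-i|\le d\}$. Logarithms are natural.

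\paragraph{Risk.} A \emph{mask} is a pair $(i,z)$ with $i\in[N]$ and $z\subseteq[N]\setminus\{i\}$. A denoiser $f$ returns a law $f_{i|z}$ on $\cV$ from $(i,z,x_z)$. Its excess risk at the mask is
\[
\cE_{i,z}(f)=\E_\pi\KL(\pi_{i|z}\Vert f_{i|z}).
\]
For a distribution $\omega$ on masks, $\cE_\omega$ is the $\omega$-average of $\cE_{i,z}$. Standard training corresponds to $\ou$, in which $i$ is uniform and $z$ is the set of its predecessors in a uniformly random order.

\paragraph{Sampler.} A \emph{strategy} $\nu$ selects disjoint sets $S_1,S_2,\dots$ covering $[N]$. Each is a function of an independent seed $U$ and of the tokens revealed so far, defined for all values of those tokens. The strategy is \emph{non-adaptive} if it uses only $U$. The sampler draws the tokens in $S_t$ independently from the denoiser given the tokens in $z_t=S_1\cup\dots\cup S_{t-1}$. Its output law is $\palg^U$ given the seed and $\palg$ overall. Run $\nu$ on the true tokens $x\sim\pi$, let $z(i)$ be the visible set when $i$ is selected, and put
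\[
\cE_\nu(f)=\frac1N\sum_{i}\E\KL(\pi_{i|z(i)}\Vert f_{i|z(i)}),\qquad
\Efact(\nu)=\E\sum_t\TC(x_{S_t}\mid x_{z_t}).
\]
Here $\TC$ is the KL divergence of the conditional law from the product of its marginals. Then \citep{benhamu,lavenant}
\begin{equation}\label{eq:decomp}
\KL(\pi\Vert\palg)\le\E_U\KL(\pi\Vert\palg^U)=N\cE_\nu(f)+\Efact(\nu).
\end{equation}
Revealing one token at a time in uniformly random order gives $\cE_\nu=\cE_{\ou}$ and $\Efact=0$.

\paragraph{Conditional mixing.} Fix $\tau>0$ and $C_0\ge1$. The next two assumptions are those of \citet{sheriff}.

\begin{assumption}[CM]\label{ass:cm}
For all $d\ge0$, $\bar\kappa(d)\le C_0e^{-d/\tau}$, where $\bar\kappa(d)$ is the maximum of $\E_\pi\TV(\pi_{i|z},\pi_{i|z\setminus A})$ over masks $(i,z)$ and sets $A\subseteq z\setminus\cB(i,d)$.
\end{assumption}

\begin{assumption}[Strong CM]\label{ass:strong}
For all $d\ge0$, $\kappa(d)\le C_0e^{-d/\tau}$, where $\kappa(d)$ is the maximum, over masks $(i,z)$, of the total variation between the values of $\pi_{i|z}$ at two positive-probability configurations that agree on $z\cap\cB(i,d)$.
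\end{assumption}

Since $\pi_{i|z\setminus A}$ is a mixture of values of $\pi_{i|z}$, convexity gives, almost surely,
\begin{equation}\label{eq:pointwise}
\TV(\pi_{i|z},\pi_{i|z\setminus A})\le\kappa(d)\qquad\text{for }A\subseteq z\setminus\cB(i,d).
\end{equation}
Thus strong CM implies CM. We set $\alpha=\tau\log k$ and $C_1=C_0/(1-e^{-1/\tau})$. The letters $c,C,\eps_0$ denote positive constants that depend only on $(k,\tau,C_0)$ and may change between occurrences.

\section{Learning one denoiser for all masks}

A table of two-sided masked contexts of radius $w$ has $(k+1)^{2w}$ rows. All rows derive from one joint law, and that law is nearly determined by $k^{w+1}$ word frequencies. We estimate the frequencies and obtain the conditionals from Bayes' rule. For $\eps\in(0,\frac12]$, define a word length and a token budget by
\[
\begin{array}{lll}
\text{under CM:}&w_\eps=\lceil\tau\log(\eps^{-1}\log(e/\eps))\rceil,&M_\eps=\eps^{-1-\alpha}\log^\alpha(e/\eps);\\[3pt]
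\text{under strong CM:}&w_\eps=\lceil\frac\tau2\log(1/\eps)\rceil,&M_\eps=\eps^{-1-\alpha/2}.
\end{array}
\]
For $\delta\in(0,1)$, let $s=\log(3/\delta)$, $w=\min\{w_\eps,N-1\}$ and $R=3(w+1)$.

\begin{definition}[The denoiser]\label{def:den}
Let $\ell=\min\{N,\,w+\lceil\tau\log(3C_1nN/\delta)\rceil\}$.
\begin{enumerate}[(i),nosep]
\item \emph{Count.} In each training sequence, cut the starting positions $1,\dots,N-w$ into consecutive runs of length $\ell$, the last possibly shorter, and keep the odd-numbered runs. For $v\in\cV^{w+1}$, let $X_v$ be the number of kept positions at which $v$ starts. Let $L_v=\lceil\ell/\per(v)\rceil$, where $\per(v)\in[w+1]$ is the least period of $v$. Define laws on $\cV^{w+1}$ by
\[
\tilde\mu(v)\propto X_v+sL_v,\qquad\hat\mu=(1-\eps)\tilde\mu+\eps\,\Unif.
\]
\item \emph{Extend.} For an interval $W$, the law $\hat\pi^W$ on $\cV^W$ draws its first $w+1$ tokens from $\hat\mu$. It draws each later token from the last-token conditional of $\hat\mu$ given the previous $w$ tokens. If $|W|\le w$, it is the prefix marginal of $\hat\mu$.
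\item \emph{Condition and average.} With $W_a=[a,a+3R-1]\cap[N]$ for $a\in\mathbb Z$, put
\[
\hat f_{i|z}=\frac1R\sum_{a=i-2R+1}^{i-R}\hat\pi^{W_a}_{i|z\cap W_a}.
\]
\end{enumerate}
\end{definition}

No masking distribution or strategy enters this definition. A query takes $O(R^2k^{w+1})$ arithmetic operations by the forward--backward recursion.

The \emph{local parallelism} $K_\nu$ of a strategy is the largest number of positions that a single step can select among $3R$ consecutive positions. It equals $1$ for sequential decoding and is always at most $3R=O(\log(1/\eps))$.

\begin{theorem}[Sample complexity, uniformly over masks and strategies]\label{thm:upper}
Let $\pi$ satisfy Assumption~\ref{ass:cm} or~\ref{ass:strong}, with the corresponding $(w_\eps,M_\eps)$. Suppose that
\begin{equation}\label{eq:budget}
\text{either}\quad nN\ge M_\eps s^2\ \text{ and }\ N\ge2w_\eps,\qquad\text{or}\quad n\ge M_\eps s.
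\end{equation}
With probability at least $1-\delta$, the following hold simultaneously.
\begin{enumerate}[(a),nosep]
\item $\cE_{i,z}(\hat f)\le C\eps\log(1/\eps)$ for every mask. The same bound therefore holds for every masking distribution.
\item $\cE_\nu(\hat f)\le CK_\nu\eps$ for every non-adaptive strategy. In particular, $\cE_{\ou}(\hat f)\le C\eps$.
\item Under Assumption~\ref{ass:strong}, $\cE_\nu(\hat f)\le CK_\nu\eps$ for every strategy, including adaptive strategies that depend on $\hat f$.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof sketch.} Ignoring tokens beyond distance $w$ loses $O(we^{-w/\tau})$ nats under CM. Under strong CM it loses only $O(e^{-2w/\tau})$, because the $\chi^2$-information between two tokens is controlled by the product of their influences on each other. The counts have KL error $O(k^w/(nN))$. So $\hat\pi^W$ is within $O(|W|\eps)$ of $\pi_W$, and the chain rule transfers this to every conditional inside $W$. An adaptive strategy may use tokens outside $W$ to choose its order inside $W$. Under strong CM those tokens have bounded maximal leakage about $x_W$, so this costs only a constant factor (Appendices~\ref{app:bridge} and~\ref{app:learning}).

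\paragraph{Minimax optimality.} The hard sources below have prefactor $1$, so they belong to the respective class for every $C_0\ge1$.

\begin{theorem}[Matching lower bounds]\label{thm:lower}
Let $\eps\le\eps_0$ and $N\ge C\log(1/\eps)$. Let $\hat p$ be any estimator of a law on $\cV^N$ and $\hat f$ any estimator of a denoiser.
\begin{enumerate}[(a),nosep]
\item Suppose $nN\le c\,\eps^{-1-\alpha/2}$, and let $i=\lceil N/2\rceil$. For each of the events
\[
\KL(\pi\Vert\hat p)\ge N\eps,\qquad\cE_{\ou}(\hat f)\ge\eps,\qquad\cE_{i,[N]\setminus\{i\}}(\hat f)\ge\eps\log(1/\eps),
\]
some stationary source satisfying Assumption~\ref{ass:strong} gives it probability at least $1/7$.
\item Suppose $k\ge3$, $\alpha>1$ and $nN\le\eps^{-1-\alpha}/\log^C(1/\eps)$. For each of the first two events, some stationary source satisfying Assumption~\ref{ass:cm} gives it probability at least $1/7$.
\end{enumerate}
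\end{theorem}

\noindent\emph{Proof sketch.} For (a), each of about $k^d$ contexts hides the sign of a perturbation of size $\gamma$. A weighted coupling shows that $\gamma\asymp e^{-d/\tau}$ is compatible with strong CM. The risk stays of order $\gamma^2$ until about $k^d/\gamma^2$ tokens are seen. For (b), each context instead hides whether a nearly forbidden token has probability $\rho/k$ or $3\rho/k$. The risk is then linear in $\rho$, and so is the averaged influence, which allows $\rho\approx e^{-d/\tau}$. The difficulty is to make a token nearly forbidden without losing entropy and without letting masked positions relay influence. We place the rare token at the end of a synchronization pattern. This yields a source all of whose marginals factorize explicitly (Appendices~\ref{app:sources} and~\ref{app:learning}).

\medskip
For a budget of $M=nN$ tokens with $N\ge C\log M$, and fixed $\delta<1/7$, the minimax excess at $\ou$ under strong CM is therefore of order $M^{-2/(2+\alpha)}$. At the worst mask it is of order $M^{-2/(2+\alpha)}\log M$. Under CM, in the range of (b), both equal $M^{-1/(1+\alpha)}$ up to logarithms. That range contains all $k\ge3$ and $\tau\ge1$.

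\section{End-to-end guarantees}

The dilated schedule of spacing $b$ selects the positions congruent to $t$ modulo $b$ at step $t\in[b]$.

\begin{corollary}[End-to-end guarantee]\label{cor:e2e}
On the event of Theorem~\ref{thm:upper}, sampling with $\hat f$ satisfies the following.
\begin{enumerate}[(i),nosep]
\item $\KL(\pi\Vert\palg)\le\Efact(\nu)+CK_\nu N\eps$ for every non-adaptive $\nu$, and for every $\nu$ under Assumption~\ref{ass:strong}.
\item The dilated schedule of spacing $w+1$ has $\KL(\pi\Vert\palg)\le CN\eps$ in $T=w+1$ steps.
\end{enumerate}
\end{corollary}

To reach total error $\bar\eps\le1$, take $\eps=\bar\eps/(CN)$. For fixed $\delta$ and $N\ge C\log(N/\bar\eps)$, as $N/\bar\eps\to\infty$, this gives
\[
\begin{array}{lll}
\text{under CM:}&n=\tilde O(N^{\alpha}\bar\eps^{-1-\alpha}),&T=(\tau+o(1))\log(N/\bar\eps);\\[3pt]
\text{under strong CM:}&n=O(N^{\alpha/2}\bar\eps^{-1-\alpha/2}),&T=\frac\tau2\log(N/\bar\eps)+O(1).
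\end{array}
\]
The earlier guarantee requires $n=(N/\bar\eps)^{2+2\tau\log(k+1)+o(1)}$. Theorem~\ref{thm:lower} applies to any estimated law, so under strong CM no generative model, autoregressive or otherwise, improves our $n$ by more than a constant.

\paragraph{Optimal step count.} Under strong CM the coefficient $\tau/2$ is also sharp.

\begin{proposition}[Step lower bound]\label{prop:steps}
Let $\eps\le\eps_0$ and $N\ge C\log(1/\eps)$. There is a stationary source satisfying Assumption~\ref{ass:strong} on which $\E_U\KL(\pi\Vert\palg^U)\ge N\eps$ for every denoiser and every strategy that always finishes within $\frac\tau2\log(1/\eps)-C\log\log(1/\eps)$ steps.
\end{proposition}

\noindent\emph{Proof sketch.} We couple every pair of tokens within distance $d$ so weakly that no conditioning can cancel the direct interaction. With at most $d$ steps, any $d+1$ consecutive positions contain a pair that is filled together (Appendix~\ref{app:e2e}).

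\section{Discussion}

The sample exponent for learning masked conditionals is $1+\frac\tau2\log k$ under strong CM and, in the range of Theorem~\ref{thm:lower}(b), $1+\tau\log k$ under CM. Knowing the decoding schedule in advance does not lower the end-to-end exponent.

Some cases remain open. Under CM our bounds differ by logarithmic factors. For $k=2$ or $\alpha\le1$ the two theorems only place the CM exponent in $[1+\alpha/2,\,1+\alpha]$, although for $k\ge3$ no exponent below $1+\alpha$ is valid for all $C_0$ (Remark~\ref{rem:small}). Our denoiser is built from counts and uses $(\tau,C_0)$; we do not claim these rates for empirical risk minimization over the window class of \citet{sheriff}. We cover masking distributions and decoders, but not the further admissible weightings of that paper, in which the target position may depend on the sequence. The constant in Theorem~\ref{thm:upper}(c) is exponential in $kC_1$. For randomized strategies, Proposition~\ref{prop:steps} bounds the error averaged over seeds and not the error of the mixture.

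\appendix
\section{Proofs}\label{app}

Appendix~\ref{app:lemmas} collects the bounds on truncation, estimation and testing. Appendix~\ref{app:sources} constructs the hard sources and verifies that they mix. Appendix~\ref{app:bridge} bounds a decoder's loss inside one window. The main results follow in Appendices~\ref{app:learning} and~\ref{app:e2e}.

\subsection{Bounding lemmas}\label{app:lemmas}

We use three standard inequalities. First, the entropy continuity bound of \citet{audenaert} implies, for laws $p,p'$ on $\cV$,
\begin{equation}\label{eq:fannes}
|H(p)-H(p')|\le\eta(\TV(p,p')),\qquad\eta(u)=u\log(ek/u),
\end{equation}
where $\eta$ is concave and increasing on $[0,1]$. Second, for laws $P\ll Q$ on a finite product, replacing one conditional at a time gives
\begin{equation}\label{eq:hybrid}
\TV(P,Q)\le\sum_t\E_P\TV\big(P(x_t\in\cdot\mid x_{<t}),Q(x_t\in\cdot\mid x_{<t})\big).
\end{equation}
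Third, the triangle inequality gives
\begin{equation}\label{eq:condtv}
\E_P\TV(P_{i|z},Q_{i|z})\le2\TV(P_{z\cup\{i\}},Q_{z\cup\{i\}}).
\end{equation}

Let $\iota(d)$ be the maximum of $I(x_i;x_A\mid x_{z\setminus A})$ over masks $(i,z)$ and $A\subseteq z\setminus\cB(i,d)$. It is nonincreasing and vanishes for $d\ge N-1$.

\begin{lemma}[Information lost by truncation]\label{lem:info}
Under CM, $\iota(d)\le C(d+1)e^{-d/\tau}$. Under strong CM, $\iota(d)\le Ce^{-2d/\tau}$. In either case, $\iota(w)\le C\eps$.
\end{lemma}

\begin{proof}
The mutual information equals $\E[H(\pi_{i|z\setminus A})-H(\pi_{i|z})]$. By \eqref{eq:fannes} and Jensen's inequality it is at most $\eta(\bar\kappa(d))$, which proves the first bound.

For the second, condition on any positive-probability configuration of some positions other than $i$ and $l$. Let $P(a,b)$ be the conditional law of $(x_i,x_l)$. Summing over values with positive marginals,
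\[
I_P(x_i;x_l)\le\sum_{a,b}\frac{(P(a,b)-P(a)P(b))^2}{P(a)P(b)}=\sum_{a,b}\big(P(a\mid b)-P(a)\big)\big(P(b\mid a)-P(b)\big).
\]
Put $\kappa=\kappa(|i-l|-1)$. By \eqref{eq:pointwise} with target $l$, the second factor is at most $\kappa$ in absolute value. By \eqref{eq:pointwise} with target $i$, the absolute values of the first factor sum over $a$ to at most $2\kappa$. Hence $I_P\le2k\kappa^2$. The chain rule over $l\in A$ gives $\iota(d)\le4k\sum_{j\ge d}\kappa(j)^2\le Ce^{-2d/\tau}$.

The last claim follows by substitution if $w=w_\eps$, and is trivial if $w=N-1$.
\end{proof}

Occurrences of a word can cluster only if the word has a short period, and few words do. This is why the pseudocounts $L_v$ avoid a logarithmic loss in the next bound.

\begin{lemma}[Estimating word frequencies]\label{lem:counts}
Let $\mu$ be the law of $w+1$ consecutive tokens. Under the hypotheses of Theorem~\ref{thm:upper}, $\KL(\mu\Vert\hat\mu)\le C\eps$ with probability at least $1-\delta$.
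\end{lemma}

\begin{proof}
\emph{Independent blocks.} For $F\subseteq[1,t]$ and $G\subseteq[t+g+1,N]$, inequality \eqref{eq:hybrid} and CM give
\[
\TV(\pi_{F\cup G},\pi_F\otimes\pi_G)\le\sum_{j\ge g}\bar\kappa(j)\le C_1e^{-g/\tau}.
\]
Each kept run reads a block of tokens. If $\ell<N$, successive blocks of a sequence have $g=\ell-w$ positions between them, and $C_1e^{-g/\tau}\le\delta/(3nN)$. There are at most $nN$ blocks, so their joint law is within $\delta/3$ of the product of their marginals. If $\ell=N$, each sequence has one block, and the blocks are independent. We may thus assume independence at a cost of $\delta/3$.

\emph{One word.} Let $n'\ge n(N-w)/2$ be the number of kept starting positions. Two occurrences of $v$ start at least $\per(v)$ apart, so a run contains at most $L_v$ of them. Hence $y=X_v/L_v$ is a sum of independent $[0,1]$-valued variables with mean $a=n'\mu(v)/L_v$. Put
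\[
Z_v=\frac{(y+s-a)^2}{y+s}.
\]
Let $t\ge s$, and note that $s\ge1$. By Bernstein's inequality, $|y-a|\le\sqrt{2at}+t$ with probability at least $1-2e^{-t}$. On this event $a\le2y+4t$, and
\[
(y+s-a)^2\le4at+8t^2\le8yt+24t^2.
\]
So $Z_v\le8t+24t^2/s\le32t^2/s$. Integrating the tail,
\[
\E(Z_v-32s)_+\le\int_s^\infty2e^{-t}\,\frac{64t}s\,dt\le256e^{-s}.
\]

\emph{All words.} Markov's inequality for $\sum_vL_v(Z_v-32s)_+$ shows that $\sum_vL_vZ_v\le288s\sum_vL_v$, except with probability $e^{-s}=\delta/3$. At most $k^p$ words have period $p$, and $(w+1)/(w+1-j)\le j+1$ for $0\le j\le w$. Therefore
\[
\sum_vL_v\le k^{w+1}+\ell\sum_{p=1}^{w+1}\frac{k^p}p\le k^{w+1}\Big(1+\frac{4\ell}{w+1}\Big).
\]
Let $u_v=(X_v+sL_v)/n'$. Using $\log x\le x-1$ twice,
\[
\KL(\mu\Vert\tilde\mu)=\sum_v\mu(v)\log\frac{\mu(v)}{u_v}+\log\sum_vu_v\le\sum_v\frac{(\mu(v)-u_v)^2}{u_v}=\frac1{n'}\sum_vL_vZ_v.
\]
Thus, with probability at least $1-\delta$,
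\begin{equation}\label{eq:countbound}
\KL(\mu\Vert\tilde\mu)\le\frac{576\,s\,k^{w+1}}{n(N-w)}\Big(1+\frac{4\ell}{w+1}\Big).
\end{equation}

\emph{The budget.} Both parameter choices satisfy $k^w\le k\eps M_\eps$. In the second case of \eqref{eq:budget}, $\ell\le N\le(w+1)(N-w)$, so \eqref{eq:countbound} is at most $Csk^w/n\le C\eps$. In the first case $w=w_\eps\le N/2$, so \eqref{eq:countbound} is at most
\[
\frac{Csk^w}{nN}\Big(1+\frac{s+\log(nN)}{w+1}\Big).
\]
This decreases in $nN$. At $nN=M_\eps s^2$ it is at most $C\eps$, because $\log M_\eps\le C(w+1)$. Finally, $\hat\mu\ge(1-\eps)\tilde\mu$ gives $\KL(\mu\Vert\hat\mu)\le\KL(\mu\Vert\tilde\mu)+2\eps$.
\end{proof}

The lower bounds use the following form of Assouad's argument. It allows for a denoiser that learns from the visible part of the test sequence.

Let $\{\pi^\theta:\theta\in\{\pm1\}^Y\}$ be positive laws on $\cV^N$, and let $d_{\mathrm H}(\theta,\theta')$ be the fraction of coordinates in which $\theta,\theta'$ differ. Call a mask $(i,z)$ \emph{$\Delta$-separated} if there are $G\subseteq z$ and $\lambda:\cV^G\to[0,1]$ such that, for all $\theta,\theta'$:
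\begin{enumerate}[(S1),nosep]
\item $\pi^\theta_{i|z}=p_\theta(\cdot\mid x_G)$ depends only on $x_G$;
\item $\pi^\theta(x_G=\xi\mid x_{z\setminus G})\ge\lambda(\xi)$ for all $\xi$ and all $x_{z\setminus G}$;
\item $\sum_{\xi,a}\lambda(\xi)\big(\sqrt{p_\theta(a\mid\xi)}-\sqrt{p_{\theta'}(a\mid\xi)}\big)^2\ge\Delta\,d_{\mathrm H}(\theta,\theta')$.
\end{enumerate}

\begin{lemma}[Reduction to testing]\label{lem:assouad}
Suppose $\KL(\pi^\theta\Vert\pi^{\theta'})\le1/(4n)$ whenever $\theta,\theta'$ differ in one coordinate. For any estimators, each event below has probability at least $1/7$ under some $\pi^\theta$.
\begin{enumerate}[(i),nosep]
\item $\cE_{i,z}(\hat f)\ge\Delta/32$, if $(i,z)$ is $\Delta$-separated.
\item $\KL(\pi^\theta\Vert\hat p)\ge N\Delta/64$, and likewise $\cE_{\ou}(\hat f)\ge\Delta/64$, if $(t,[t-1])$ is $\Delta$-separated for at least $N/2$ values of $t$.
\end{enumerate}
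\end{lemma}

\begin{proof}
Draw $\theta$ uniformly. Given the sample and $x_{z\setminus G}$, the square root of $\hat f_{i|z}$ is a function $\hat h(\xi,a)$. Let $\hat\theta$ minimize $\|\hat h-\sqrt{p_{\hat\theta}}\|$ in the $\lambda$-weighted seminorm of (S3). The triangle inequality gives $\|\hat h-\sqrt{p_\theta}\|^2\ge\Delta\,d_{\mathrm H}(\hat\theta,\theta)/4$. Since $\KL(p\Vert p')\ge\sum_a(\sqrt{p_a}-\sqrt{p'_a})^2$, conditions (S1) and (S2) yield
\[
\cE_{i,z}(\hat f)\ge\frac\Delta4\,\Xi,\qquad\Xi=\E[d_{\mathrm H}(\hat\theta,\theta)\mid\theta,\text{sample}]\in[0,1].
\]
The estimate $\hat\theta$ is a function of $n+1$ independent sequences. Flipping one bit changes their law by at most $(n+1)/(4n)\le\frac12$ in KL, hence by at most $\frac12$ in total variation. Each bit is therefore wrong with probability at least $\frac14$, and $\E\Xi\ge\frac14$. A $[0,1]$-valued variable with mean at least $\frac14$ is at least $\frac18$ with probability at least $\frac17$. This proves (i).

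For (ii), the chain rule writes $\KL(\pi^\theta\Vert\hat p)$ as the sum over $t$ of the excess risks of the conditionals of $\hat p$ at $(t,[t-1])$. Apply the last step above to the average of the variables $\Xi$ of the separated masks. For $\ou$, let $\hat p$ be the output law of sequential random-order decoding with $\hat f$. Then $N\cE_{\ou}(\hat f)\ge\KL(\pi^\theta\Vert\hat p)$ by \eqref{eq:decomp}.
\end{proof}

\subsection{Influence decay in the hard sources}\label{app:sources}

From now on, $\chi(a)=\one\{a=0\}-\one\{a=1\}$, and $\E_0$ denotes expectation under i.i.d.\ uniform tokens. We first show that a perturbation of range $d$ can have size of order $e^{-d/\tau}$ without violating strong CM.

\begin{proposition}[Weakly perturbed chains]\label{prop:weak}
Let $g:\cV^{d+1}\to[-1,1]$ sum to zero in its last argument, and let
\begin{equation}\label{eq:gamma}
\gamma=\tfrac1{24}(1-e^{-1/\tau})^2e^{-d/\tau}.
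\end{equation}
The stationary order-$d$ chain with transition probabilities $(1+\gamma g(x_{t-d:t}))/k$ satisfies $\kappa(j)\le e^{-j/\tau}$ for all $j$ and $N$.
\end{proposition}

\begin{proof}
Start the chain from $d$ uniform tokens at time $-J$ and run it to time $N$. Its law is proportional to $\prod_t(1+\gamma g(x_{t-d:t}))$. It suffices to prove the bound for this law, since its marginal on $[N]$ converges to the positive stationary marginal as $J\to\infty$.

Changing $x_{l'}$ alters at most $(d+1-|l-l'|)_+$ of the factors that contain $x_l$, each by a ratio in $[e^{-3\gamma},e^{3\gamma}]$. So the law of $x_l$ given all other tokens moves by at most $c_{ll'}=6\gamma(d+1-|l-l'|)_+$ in total variation. By \eqref{eq:gamma},
\begin{equation}\label{eq:dob}
\sum_{l'\ne l}c_{ll'}e^{|l-l'|/\tau}\le12\gamma e^{d/\tau}\sum_{u\ge1}ue^{-(u-1)/\tau}=\frac12.
\end{equation}
Take two configurations on $z$ that differ exactly on a nonempty set $A$. Run the random-scan Gibbs samplers of the two conditional laws together, updating the same site by an optimal coupling. A stationary law of this pair is a coupling of the two conditional laws. Its disagreement probabilities satisfy $p_l=\one\{l\in A\}$ for $l\in z$, and $p_l\le\sum_{l'\ne l}c_{ll'}p_{l'}$ for $l\notin z$.

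By \eqref{eq:dob}, the value of $p_le^{\operatorname{dist}(l,A)/\tau}$ at any $l\notin z$ is at most half its maximum over all sites. The maximum is therefore attained in $z$, where it equals $1$. Hence $p_i\le e^{-\operatorname{dist}(i,A)/\tau}$, as required.
\end{proof}

The second construction has nearly forbidden tokens. Let $k\ge3$. Call the symbols $0,1$ \emph{active} and the symbol $2$ the \emph{filler}. Fix integers $r,h\ge1$ and $d\ge m=hr+1$, and let $D=d+m$ and $\rho\in(0,\frac14]$. The \emph{comb} of position $t$ is $\Gamma_t=\{t,t-r,\dots,t-(h-1)r\}$. Define
\[
\phi_t(x)=\prod_{l\in\Gamma_t}\chi(x_l)\prod_{l\in[t-m+1,t]\setminus\Gamma_t}\one\{x_l=2\},\qquad q=\E_0|\phi_t|=2^hk^{-m}.
\]
Let $Y\subseteq\cV^d$ consist of the words that begin with $m$ fillers and contain no comb made entirely of active symbols. For $\theta\in\{\pm1\}^Y$ or $\theta=0$, extended by zero outside $Y$, define the \emph{terms}
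\[
a_t=(1-2\rho)\phi_t,\qquad b_t=\rho\,\theta(x_{t-D+1:t-m})\,\phi_t.
\]
The \emph{span} of $a_t$ is $[t-m+1,t]$, and that of $b_t$ is $[t-D+1,t]$. For a function $F$ of the tokens, write $F^z=\E_0[F\mid x_z]$.

\begin{proposition}[Sources with nearly forbidden tokens]\label{prop:rare}
There is a stationary process $\pi^\theta$ whose marginal on every finite $z\subset\mathbb Z$ is
\begin{equation}\label{eq:product}
\pi^\theta(x_z)=k^{-|z|}\prod_{t\in z}(1+a_t^z+b_t^z).
\end{equation}
It satisfies $\bar\kappa(j)\le12D\rho+8mq$ for all $j$, $\bar\kappa(j)\le8D\rho$ for $j\ge m$, and $\bar\kappa(j)=0$ for $j\ge D$.
\end{proposition}

\begin{proof}
\emph{Terms cannot overlap.} Say that $t$ is \emph{marked} in $x_z$ if $\Gamma_t\subseteq z$ and all tokens on $\Gamma_t$ are active. Let $F\in\{a_t,b_t\}$ and suppose $F^z(x_z)\ne0$. We claim:
\begin{enumerate}[(F1),nosep]
\item $t$ is marked in $x_z$;
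\item no other position in the span of $F$ is marked in $x_z$.
\end{enumerate}
For (F1), $F$ depends on each comb token only through a factor $\chi$. That factor averages to zero if the token is hidden, and vanishes if the token is not active.

For (F2), some completion $x$ of $x_z$ has $F(x)\ne0$, and a position marked in $x_z$ is marked in $x$. The first $r$ positions of $[t-m+1,t]$ hold fillers in $x$. The comb of every $t'\in[t-m+1,t-1]$ contains one of them, so $t'$ is unmarked. If $F=b_t$, the rest of the span holds a word of $Y$. A position among its first $m$ is a filler. The comb of any later position lies inside the word, and is not entirely active by the definition of $Y$. This proves (F2).

\emph{Consistency.} Expand the product in \eqref{eq:product}. If terms at $t'<t$ have intersecting spans, then $t'$ lies in the span of the term at $t$. By (F1) and (F2), the product of their conditional means is zero. Terms with disjoint spans are conditionally independent under $\E_0$. Hence
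\[
\prod_{t\in z}(1+a_t^z+b_t^z)=\sum_{\mathcal F}\E_0\Big[\prod_{F\in\mathcal F}F\ \Big|\ x_z\Big],
\]
where $\mathcal F$ ranges over all finite families of terms with disjoint spans, including the empty family. By (F1), only finitely many summands are nonzero. The index set does not depend on $z$, so the tower property shows that the formulas \eqref{eq:product} are consistent under marginalization. They are shift-invariant and equal $1$ for $z=\emptyset$. They are positive because $|a_t+b_t|\le1-\rho$. Kolmogorov's extension theorem now gives the process.

\emph{Influence.} In \eqref{eq:product} for $z\cup\{i\}$, only terms whose span contains $i$ depend on $x_i$. Therefore
\begin{equation}\label{eq:range}
\pi^\theta_{i|z}=\pi^\theta_{i|z\cap\cB(i,D-1)},\qquad\pi^0_{i|z}=\pi^0_{i|z\cap\cB(i,m-1)}.
\end{equation}
In particular $\bar\kappa(j)=0$ for $j\ge D$. On an interval $W$, the conditional probability of $x_t$ given the earlier tokens of $W$ is $(1+a_t^W+b_t^W)/k$. So \eqref{eq:hybrid} gives $\TV(\pi_W^\theta,\pi_W^0)\le|W|\rho$ and $\TV(\Unif,\pi_W^0)\le|W|q$. Combining these with \eqref{eq:condtv} and \eqref{eq:range}, every mask satisfies
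\begin{align*}
\E_{\pi^\theta}\TV(\pi^\theta_{i|z},\pi^0_{i|z})&\le4D\rho,\\
\E_{\pi^\theta}\TV(\pi^0_{i|z},\Unif)&\le2m\rho+\E_{\pi^0}\TV(\pi^0_{i|z},\Unif)\le2m\rho+4mq.
\end{align*}
Applying both bounds to $z$ and to $z\setminus A$ gives $\bar\kappa(j)\le12D\rho+8mq$. For $j\ge m$ we have $\pi^0_{i|z}=\pi^0_{i|z\setminus A}$, so the first bound alone gives $\bar\kappa(j)\le8D\rho$.
\end{proof}

\subsection{From decoding to window estimation}\label{app:bridge}

Let $W\subseteq[N]$ be an interval of length at most $3R$, and let $Q$ be a positive law on $\cV^W$. The loss that a strategy accumulates inside $W$ is
\[
\Psi_W=\sum_{i\in W}\KL\big(\pi_{i|z(i)\cap W}\Vert Q_{i|z(i)\cap W}\big).
\]
It is a nonnegative function of $\xi=x_W$, $\zeta=x_{[N]\setminus W}$ and the seed. It is defined whenever $\pi_W(\xi)>0$.

\begin{proposition}[Adaptivity costs a constant]\label{prop:leak}
Every non-adaptive strategy satisfies $\E\Psi_W\le K_\nu\KL(\pi_W\Vert Q)$. Under strong CM, every strategy satisfies $\E\Psi_W\le e^{2kC_1}K_\nu\KL(\pi_W\Vert Q)$.
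\end{proposition}

\begin{proof}
\emph{Freezing the outside.} Fix the seed and any $\zeta$, and run the strategy on $(\xi,\zeta)$ with $\xi\sim\pi_W$. The event that the run reaches a given history is exactly the event that $\xi$ takes the recorded values on the revealed part of $W$. Telescoping $\log(\pi_W(\xi)/Q(\xi))$ along the run therefore gives
\[
\KL(\pi_W\Vert Q)=\E\sum_t\KL\big(\pi_W(x_{S_t\cap W}\in\cdot\mid x_{z_t\cap W})\,\Vert\,Q(x_{S_t\cap W}\in\cdot\mid x_{z_t\cap W})\big).
\]
Each summand dominates the KL divergence of each of its at most $K_\nu$ one-token marginals. Thus
\begin{equation}\label{eq:frozen}
\E_{\xi\sim\pi_W}\Psi_W(\xi,\zeta)\le K_\nu\KL(\pi_W\Vert Q)\qquad\text{for every }\zeta.
\end{equation}
For a non-adaptive strategy $\Psi_W$ does not depend on $\zeta$, which proves the first claim.

\emph{Restoring the dependence.} Let $u(\zeta)=\max_\xi\pi(\zeta\mid\xi)$, the maximum being over $\pi_W(\xi)>0$. Then $\pi(\xi,\zeta)\le\pi_W(\xi)u(\zeta)$, so \eqref{eq:frozen} gives
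\[
\E\Psi_W\le K_\nu\KL(\pi_W\Vert Q)\sum_\zeta u(\zeta).
\]
The logarithm of the last sum is the maximal leakage from $\xi$ to $\zeta$. To bound it, order the positions outside $W$. Let $u_l(a\mid\zeta_{<l})$ be the maximum of $\pi(x_l=a\mid\zeta_{<l},\xi)$ over those $\xi$ with $\pi(\zeta_{<l},\xi)>0$, or zero if there are none. Then $u(\zeta)\le\prod_lu_l(\zeta_l\mid\zeta_{<l})$. The configurations in this maximum differ only on $W$, so
\[
\sum_au_l(a\mid\zeta_{<l})\le1+k\,\kappa(\operatorname{dist}(l,W)-1).
\]
Sum out the coordinates of $\zeta$ in reverse order. At most two positions lie at each distance from $W$, so $\sum_\zeta u(\zeta)\le\exp(2k\sum_{j\ge0}\kappa(j))\le e^{2kC_1}$.
\end{proof}

\subsection{Learning the denoiser}\label{app:learning}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We work on the event of Lemma~\ref{lem:counts}. Nothing else about the sample is used, so the conclusions hold for all masks and strategies at once.

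\emph{Windows.} Apply the chain rule to $\KL(\pi_W\Vert\hat\pi^W)$. The first $w+1$ tokens contribute at most $\KL(\mu\Vert\hat\mu)$. Each later token contributes at most $\iota(w)$ for discarding all but the previous $w$ tokens. By stationarity, it contributes at most a further $\KL(\mu\Vert\hat\mu)$ for replacing $\mu$ by $\hat\mu$. Lemmas~\ref{lem:info} and~\ref{lem:counts} give
\begin{equation}\label{eq:window}
\KL(\pi_W\Vert\hat\pi^W)\le C|W|\eps\qquad\text{for every interval }W\subseteq[N].
\end{equation}

\emph{Part (a).} Every window $W$ used in $\hat f_{i|z}$ contains $\cB(i,R)\cap[N]$. For a fixed mask,
\begin{equation}\label{eq:pyth}
\E\KL\big(\pi_{i|z}\Vert\hat\pi^W_{i|z\cap W}\big)=I(x_i;x_{z\setminus W}\mid x_{z\cap W})+\E\KL\big(\pi_{i|z\cap W}\Vert\hat\pi^W_{i|z\cap W}\big).
\end{equation}
The first term is at most $\iota(R)\le C\eps$. By the chain rule and data processing, the second is at most $\KL(\pi_W\Vert\hat\pi^W)\le CR\eps$. Convexity of KL in its second argument proves (a).

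\emph{Part (b).} Given the seed, each $z(i)$ is fixed, so \eqref{eq:pyth} applies. Average over the $R$ windows of each position and sum over positions. With $Q=\hat\pi^{W_a}$ in $\Psi_{W_a}$, this gives
\begin{equation}\label{eq:sumwindows}
\cE_\nu(\hat f)\le C\eps+\frac1{NR}\sum_{a\in\mathbb Z}\E\Psi_{W_a}.
\end{equation}
Proposition~\ref{prop:leak}, the bound \eqref{eq:window} and $\sum_a|W_a|=3RN$ prove (b).

\emph{Part (c).} For adaptive masks we replace \eqref{eq:pyth} by a pointwise bound. Write $p=\pi_{i|z}$, $p'=\pi_{i|z\cap W}$ and $p''=\hat\pi^W_{i|z\cap W}$. By \eqref{eq:pointwise}, $\TV(p,p')\le\kappa(R)$. This is at most $C_0\eps^{3/2}$ if $w=w_\eps$, and is zero if $w=N-1$. Every entry of $\hat\pi^W$, and hence of $p''$, is at least $(\eps k^{-w-1})^{3R}$. So $0\le\log(1/p''_a)\le C\log^2(1/\eps)$. By \eqref{eq:fannes},
\begin{align*}
\KL(p\Vert p'')-\KL(p'\Vert p'')&=H(p')-H(p)+\sum_a(p_a-p'_a)\log\frac1{p''_a}\\
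&\le\eta(\kappa(R))+C\kappa(R)\log^2(1/\eps)\le C\eps.
\end{align*}
Thus \eqref{eq:sumwindows} holds for every strategy, and the second half of Proposition~\ref{prop:leak} proves (c).
\end{proof}

For the first lower bound we restrict the hidden signs to a parity code. Every position of a context then matters, which produces the extra logarithm at the two-sided mask.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
\emph{Construction.} Let $d$ be large and let $\gamma$ be as in \eqref{eq:gamma}. Put $Y=\{y\in\cV^{d-1}:\sum_jy_j\equiv0\bmod k\}$, so that $|Y|=k^{d-2}$. For $\theta\in\{\pm1\}^Y$, extended by zero, let $g_\theta(a,y,b)=\chi(a)\theta(y)\chi(b)$. The chain $\pi^\theta$ of Proposition~\ref{prop:weak} satisfies strong CM. Since $g_\theta$ also sums to zero in its first argument, the uniform law on $\cV^d$ is stationary, and
\[
\pi^\theta(x)=k^{-N}\prod_{t=d+1}^N\big(1+\gamma g_\theta(x_{t-d:t})\big).
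\]
Flipping $\theta(y)$ changes only the transitions that follow $y$. The word $y$ has probability $k^{-(d-1)}$, and such a transition changes by at most $16\gamma^2/k$ in $\chi^2$-divergence. Neighboring sources are thus within $16N\gamma^2k^{-d}$ in KL, and Lemma~\ref{lem:assouad} applies when
\begin{equation}\label{eq:strongbudget}
nN\le k^d/(64\gamma^2).
\end{equation}
A set $G$ contained in $2d+1$ consecutive positions meets at most $3d+1$ factors. Since $d\gamma\to0$, for large $d$ each value of $x_G$ has probability at least $k^{-|G|}/2$ given all other tokens, and hence given any subset of them. So (S2) holds with $\lambda=k^{-|G|}/2$.

\emph{One-sided masks.} For $t>d$, take $G=[t-d,t-1]$; then (S1) holds at $(t,[t-1])$. Each differing bit $y$ gives two contexts $(a,y)$ at which the transition laws have squared Euclidean distance $8\gamma^2/k^2$. Since $(\sqrt u-\sqrt v)^2\ge(u-v)^2/4$ on $[0,1]$, condition (S3) holds with $\Delta=2\gamma^2/k^4$.

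\emph{The two-sided mask.} Let $N\ge2d+1$, $i=\lceil N/2\rceil$, $z=[N]\setminus\{i\}$ and $G=\cB(i,d)\setminus\{i\}$. Again (S1) holds. Up to an additive function of $x_G$, the log-ratio $\log(p_\theta(x_i\mid x_G)/p_{\theta'}(x_i\mid x_G))$ equals
\[
F=\sum_{t=i}^{i+d}F_t,\qquad F_t=\arctanh(\gamma)\,(g_\theta-g_{\theta'})(x_{t-d:t}).
\]
Let $\partial F$ be $F$ minus its uniform average over $x_i$. All posterior probabilities are at least $1/(2k)$, and $(\sqrt u-\sqrt v)^2\ge\log^2(u/v)/(8k)$ for $u,v\ge1/(2k)$. So the left side of (S3) is at least $\E_0(\partial F)^2/16$.

The function $\partial F_t$ has mean zero in $x_t$, while $\partial F_{t'}$ does not depend on $x_t$ for $t'<t$. These functions are therefore orthogonal. For $i<t<i+d$ and fixed values of the other tokens, the parity constraint allows at most one value of $x_i$ with $F_t\ne0$. Hence
\[
\E_0(\partial F_t)^2=\Big(1-\frac1k\Big)\E_0F_t^2\ge\frac12\cdot\frac{16\gamma^2}{k^3}\,d_{\mathrm H}(\theta,\theta').
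\]
Summing over these $d-1$ values of $t$ gives (S3) with $\Delta=(d-1)\gamma^2/(2k^3)$.

\emph{Parameters.} Fix a large constant $C'$, and let $d$ be the largest integer with $\gamma^2\ge C'\eps$. Then $d=\frac\tau2\log(1/\eps)-O(1)$, and the right side of \eqref{eq:strongbudget} is at least $c\eps^{-1-\alpha/2}$. For small $\eps$, Lemma~\ref{lem:assouad}(ii) gives the first two events and Lemma~\ref{lem:assouad}(i) gives the third.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
\emph{Construction.} We use the sources of Proposition~\ref{prop:rare}. Since $\alpha>1$, we can fix $r$ with $2^{1/r}e^{1/\tau}<k$. For large $d$, take
\[
h=\lceil\log_{3/2}(2d)\rceil,\qquad\rho=\frac{e^{-D/\tau}}{24D}.
\]
Then $m=O(\log d)$ and $12D\rho=e^{-D/\tau}/2$. Since $q\le(2^{1/r}/k)^m$, we also have $8mq\le e^{-m/\tau}/2$ for large $d$. The three bounds of Proposition~\ref{prop:rare} give $\bar\kappa(j)\le e^{-j/\tau}$ for every $j$. A union bound over combs gives
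\[
|Y|\ge k^{d-m}\big(1-d(2/3)^h\big)\ge k^{d-m}/2.
\]

\emph{Neighboring sources.} Let $\theta,\theta'$ differ only at $y$. The difference of their terms $b_t$ is
\[
e_t=\pm2\rho\,\one\{x_{t-D+1:t-m}=y\}\,\phi_t,\qquad\E_0e_t^2=4\rho^2qk^{-d}.
\]
The conditional probabilities of $x_t$ given $x_{[t-1]}$ are at least $\rho/k$ and differ by $e_t^{[t]}/k$. This difference depends only on $x_t$ and $x_J$, where $J=[t-D+1,t-1]\cap[N]$. Wherever it is nonzero, the proof of (F2) shows that no position of $J$ is marked. There $\pi^\theta(x_J)=k^{-|J|}$ by \eqref{eq:product} and (F1). The chain rule, the bound of KL by $\chi^2$-divergence, and Jensen's inequality now give
\[
\KL(\pi^\theta\Vert\pi^{\theta'})\le\sum_{t=1}^N\frac{\E_0(e_t^{[t]})^2}\rho\le4N\rho qk^{-d}.
\]
As $16\rho q\le e^{-d/\tau}$, Lemma~\ref{lem:assouad} applies whenever $nN\le k^de^{d/\tau}=e^{(1+\alpha)d/\tau}$.

\emph{Separation.} For $t\ge D$, take $G=[t-D+1,t-1]$; then (S1) holds at $(t,[t-1])$. Consider the contexts $\xi=(y,u)$ in which $y\in Y$ and $u$ is one of the $2^{h-1}$ words of length $m-1$ that an active token completes to a word with $\phi_t\ne0$. Whatever precedes such a context, no position of $G$ is marked. So its conditional probability is exactly $k^{-(D-1)}$. Let $\lambda$ take this value on these contexts and vanish elsewhere. Then (S2) holds, and each $y$ carries $\lambda$-mass $qk^{1-d}/2$.

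After such a context, the token that makes $\phi_t=-1$ has probability $\rho(2-\theta(y))/k$. Since $(\sqrt3-1)^2\ge\frac12$, condition (S3) holds with
\begin{equation}\label{eq:raredelta}
\Delta=\tfrac14\rho q|Y|k^{-d}.
\end{equation}

\emph{Parameters.} Because $m=O(\log d)$, there is a constant $C'$ with $\Delta/64\ge e^{-d/\tau}d^{-C'}$ for all large $d$. Let $d$ be the largest integer with $e^{-d/\tau}d^{-C'}\ge\eps$. Then $d\le\tau\log(1/\eps)$, so $N\ge2D$, and $e^{d/\tau}\ge c\,\eps^{-1}\log^{-C'}(1/\eps)$. Lemma~\ref{lem:assouad}(ii) completes the proof.
\end{proof}

\begin{remark}[Short correlation lengths]\label{rem:small}
Let $k\ge3$ and let $\tau>0$ be arbitrary. In the last proof, take $r=1$, keep $h$ fixed, and let $C_0=e^{m/\tau}$. Then CM is trivial for $j<m$ and follows from Proposition~\ref{prop:rare} for $j\ge m$. Placing a filler at every $h$-th position shows that $|Y|\ge k^{d-m-d/h}$. By \eqref{eq:raredelta}, the sample exponent is at least $(1+\alpha)/(1+\alpha/h)$, which tends to $1+\alpha$ as $h\to\infty$.
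\end{remark}

\subsection{End-to-end guarantees}\label{app:e2e}

Both remaining proofs use the chain rule for total correlation. For $S=\{i_1<i_2<\cdots\}$, conditionally on any revealed tokens,
\begin{equation}\label{eq:tc}
\TC(x_S)=\sum_{j\ge2}I(x_{i_j};x_{i_1},\dots,x_{i_{j-1}}).
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:e2e}]
Part (i) is \eqref{eq:decomp} combined with Theorem~\ref{thm:upper}(b) and (c). For (ii), positions selected together are at least $w+1$ apart, so $K_\nu\le9$. For the same reason, each summand of \eqref{eq:tc} has expectation at most $\iota(w)$. Hence $\Efact\le N\iota(w)\le CN\eps$ by Lemma~\ref{lem:info}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:steps}]
\emph{Construction.} Let $d$ be large. Use the chain of Proposition~\ref{prop:weak} with
\[
g_t=g(x_{t-d:t})=\frac1d\,\chi(x_t)\sum_{j=1}^d\chi(x_{t-j}).
\]

\emph{Nearby pairs stay dependent.} Fix $i<l\le i+d$ in $[N]$, and condition on all other tokens of the stationary chain in $[1-d,N+d]$. Uniformly in those tokens, the law of $(x_i,x_l)$ is proportional to
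\[
\prod_{t=i}^{l+d}(1+\gamma g_t)=1+\frac\gamma d\chi(x_i)\chi(x_l)+u(x_i)+v(x_l)+O(d^2\gamma^2),
\]
for functions $u,v$ of size $O(d\gamma)$. Thus $\chi(x_i)$ and $\chi(x_l)$ have conditional means $O(d\gamma)$, and their product has conditional mean $4\gamma/(k^2d)+O(d^2\gamma^2)$.

By averaging, the same estimates hold given any configuration $x_z$ with $i,l\notin z$. Since $d^3\gamma\to0$, the conditional covariance is then at least $2\gamma/(k^2d)$ for large $d$. The covariance is at most twice the total variation between the pair's law and the product of its marginals. By Pinsker's inequality, the conditional mutual information of the pair is at least $2\gamma^2/(k^4d^2)$ at every such $x_z$.

\emph{Counting pairs.} Cut $[N]$ into $\lfloor N/(d+1)\rfloor$ disjoint intervals of length $d+1$ and a remainder. In a run with at most $d$ steps, each interval contains two consecutive elements of some $S_t$. Each such pair bounds a distinct summand of \eqref{eq:tc} from below. For $N\ge d+1$, this gives
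\[
\Efact(\nu)\ge\Big\lfloor\frac N{d+1}\Big\rfloor\frac{2\gamma^2}{k^4d^2}\ge cNd^{-3}e^{-2d/\tau}.
\]
The largest $d$ with $cd^{-3}e^{-2d/\tau}\ge\eps$ is $\frac\tau2\log(1/\eps)-O(\log\log(1/\eps))$. The claim follows from \eqref{eq:decomp}, since $\cE_\nu\ge0$.
\end{proof}

\end{document}
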